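# The Least Motion of the Measurement Point in Stochastic Approximation under Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Randomized stochastic approximation overcomes arbitrary disturbances by displacing the measurement point at every step. We determine how much of this motion can be saved when a smooth strongly convex function, with its minimum in a known ball, is observed with additive disturbances. Suppose that Λ times more measurements are available than the desired accuracy requires, and that the disturbance does not react to the experiment. Unless Λ is exponentially large, the least number of moves and the least path length fall by a factor of exact order ln³Λ for bounded disturbances, and ln²Λ for disturbances bounded in mean square. If the disturbance reacts with delay d, then Λ is replaced by min(Λ, d). The constants do not depend on the dimension. We also find all monotone uniform convergence rates that are compatible with a path of uniformly bounded expected length.

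## 1. INTRODUCTION

When the function being minimized is the output of a real plant, changing the operating point often costs more than reading the sensor. With independent centered errors this causes little trouble, since the experimenter can stay at each point for a long time and average. An arbitrary disturbance cannot be removed in this way: during a long stay it can imitate any small change in the function.

Randomized algorithms [1–4] therefore give the measurement point a new random displacement, the *test perturbation*, at every step. Granichin [1] established their consistency under disturbances that are restricted in mean square and independent of the current perturbation. He noted that the need for varied observations conflicts with keeping a controlled system near its prescribed trajectory. He also noted that, in real time, a disturbance may depend on a perturbation that has already been applied. These remarks lead to our question. How much motion is really needed, and how does the answer depend on the speed of the opponent's reaction?

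The required number of *measurements* is known. Its dependence on the accuracy was found in [5]. The dependence on the dimension follows from the upper bound of [6], which allows noncentered disturbances, and the lower bound of [7] for independent Gaussian errors. By this criterion, arbitrary disturbances are no worse than Gaussian ones.

The closest results on the number of *moves* concern bandits with switching costs. Dekel et al. [8] hid the difference between arms under a multiscale random walk. In their calculation, one switch among $n$ rounds is worth at most about $\ln^3 n$ independent observations, which gives the regret lower bound $n^{2/3}/\ln n$. Gan [9] recently showed that the true regret for a fixed number of arms has order $(n/\ln n)^{2/3}$. This corresponds to a gain of only $\ln^2 n$ per switch, obtained by weighting the observations near random switching instants.

In this paper we show that the third logarithm can be gained in stochastic approximation with bounded disturbances, where the function does not change with time, and that nothing more can be gained. The key is a nonlinear comparison of two function values that uses one move. Its mean-square error over $N$ measurements is $O(\ln^{-3}N)$ for every bounded disturbance sequence, which no linear comparison achieves. From it we obtain matching bounds for the number of moves and for the path length, with their dependence on the dimension, the smoothness, the tails of the disturbance, and the delay. We also obtain an exact criterion for the convergence rates attainable along a finite path.

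Several ingredients are borrowed. The lower bound adapts the walk of [8] and the localized functions of [7]. The telescoping of maxima along a tree comes from the lower bound of Bairaktari, Dahl, and Larsen [10] for private counting. There the noise law is known to a tester who distinguishes two inputs, whereas we need one estimate that works for every sequence. The martingale argument for block means is of the kind used in [11].

## 2. STATEMENT OF THE PROBLEM AND ASSUMPTIONS

At the instants $t=1,2,\dots$ the experimenter chooses a point $x_t\in\mathbb R^r$ and observes

$$y_t=f(x_t)+v_t. \tag{1}$$

An algorithm forms the points $x_t$ and the estimates $\widehat\theta_n$ as measurable functions of the observations already made and of its own random numbers. Fix numbers $A>\mu>0$ and $\sigma>0$, an integer $\ell\ge1$, a delay $d\in\{1,2,\dots,\infty\}$, and $q\in[2,\infty]$.

**SA.1.** The function $f$ has its minimum at a point $\theta^*$ with $\|\theta^*\|\le1$, and
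$$\langle x-\theta^*,\nabla f(x)\rangle\ge\mu\|x-\theta^*\|^2\quad\text{for all }x\in\mathbb R^r.$$

**SA.2.** The gradient and the $\ell$th derivative of $f$ are Lipschitz with constant $A$. Derivatives are measured in the operator norm of multilinear forms.

**SA.3.** The disturbance $v_t$ is a measurable function of $x_1,\dots,x_{t-d}$ and of a random element $\omega$ that is independent of the experimenter's random numbers.

**SA.4.** For every $t$,
$$\mathrm Ev_t^2\le\sigma^2\ \ (q=2),\qquad \mathrm E\exp|v_t/\sigma|^q\le e\ \ (2<q<\infty),\qquad |v_t|\le\sigma\ \ (q=\infty).$$

A pair $(f,v)$ satisfying these conditions is called *admissible*. For $\ell=1$, the conditions on $f$ are those of [1], with a known ball containing $\theta^*$. The independence condition of [1] holds with $d=1$ for its algorithms (1) and (3), and with $d=2$ for its algorithm (2). The case $d=\infty$ includes unknown deterministic sequences.

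Model (1) is a special case of the scheme $y_t=F(w_t,x_t)+v_t$ of [1]. Our lower bounds therefore apply to that scheme as well. The upper bounds are asserted only for (1).

We measure motion by the number of moves and by the path length:
$$S_n=\#\{2\le t\le n:\ x_t\ne x_{t-1}\},\qquad V_n=\sum_{t=2}^n\|x_t-x_{t-1}\|.$$

**Statement of the problem.** An algorithm with $n$ measurements is *$\varepsilon$-accurate* if $\mathrm E\|\widehat\theta_n-\theta^*\|^2\le\varepsilon^2$ for all admissible pairs. Find the infima $S^*$ and $V^*$, over such algorithms, of the worst-case values of $\mathrm ES_n$ and $\mathrm EV_n$.

The answer involves the quantities

$$n_0=r^2\varepsilon^{-2-2/\ell},\qquad k=3-\frac2q,\qquad L=1+\ln\min\Big\{d,\frac n{n_0}\Big\}. \tag{2}$$

Here $n_0$ is the order of the least number of measurements [6, 7]. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on $\mu,A,\sigma,\ell,q$. The values of $c$ and $C$ may change from line to line.

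## 3. A TEST PERTURBATION WITH ONE MOVE AND THE MAIN ALGORITHM

We first compare two values of the function. Let $D\ge1$, and number $5^D$ consecutive instants by $I_0=\{0,\dots,5^D-1\}$. If the point is moved once, just after the instant $\tau$, then

$$y_t=b+\delta\,\mathbf 1\{t>\tau\}+v_t,\qquad t\in I_0, \tag{3}$$

where $b$ and $\delta$ are unknown.

Let $\tau_1,\dots,\tau_D$ be the base-five digits of $\tau$, beginning with the most significant. Cut $I_{j-1}$ into five equal consecutive intervals $I_{j,0},\dots,I_{j,4}$, and let $I_j=I_{j,\tau_j}$ be the one containing $\tau$. Put
$$\Delta_j=\mathbf 1\{\tau_j=1\}-\mathbf 1\{\tau_j=3\}.$$
Level $j$ is *active* if $\Delta_j\ne0$. Let $U$ be the number of active levels. We choose $\tau$ uniformly among the instants for which $U\ge D/5$.

Let $M(y,I)$ denote either the mean or the maximum of $y_t$ over $t\in I$. For each active level compute
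$$Z_j=\Delta_j\big(2M(y,I_{j,2})-M(y,I_{j,0})-M(y,I_{j,4})\big).$$
The interval $I_{j,0}$ precedes the move and $I_{j,4}$ follows it. The middle interval follows it if $\Delta_j=1$ and precedes it if $\Delta_j=-1$. Consequently,

$$Z_j=\delta+\Delta_j\xi_j,\qquad \xi_j=2M(v,I_{j,2})-M(v,I_{j,0})-M(v,I_{j,4}). \tag{4}$$

For a given sequence $v$, the number $\xi_j$ is determined by $\tau_1,\dots,\tau_{j-1}$. Thus each *digit* of the instant of the move acts as a separate test perturbation.

We use two estimates of $\delta$.

- The estimate $\widehat\delta_{\rm mean}$ uses means for $M$ and averages the $U$ numbers $Z_j$.
- The estimate $\widehat\delta_{\max}$ uses maxima for $M$, discards the $\lfloor U/4\rfloor$ largest and the $\lfloor U/4\rfloor$ smallest $Z_j$, and averages the rest.

**Lemma 1.** *In model (3), the errors of both estimates depend only on $v$ and $\tau$. For every deterministic sequence $v$,*
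$$\mathrm E(\widehat\delta_{\rm mean}-\delta)^2\le\frac{C}{D^2}\,5^{-D}\sum_{t\in I_0}v_t^2,\qquad \mathrm E(\widehat\delta_{\max}-\delta)^2\le\frac C{D^3}\max_{t\in I_0}v_t^2,$$
*where $C$ is an absolute constant.*

The proofs of the lemmas and theorems are given in the Appendix.

The second bound requires nonlinearity. Consider an estimate $\sum_t a_ty_t$, with coefficients depending on $\tau$, that is exact for $v=0$. Choose $j$ uniformly from $\{0,\dots,D\}$, and let $v$ take independent symmetric values $\pm\sigma$ on the $5^j$ intervals of level $j$. Given $\tau$, the mean-square error is
$$\frac{\sigma^2}{D+1}\sum_I\Big(\sum_{t\in I}a_t\Big)^2,$$
where $I$ runs over the intervals of all levels. The set $\{t>\tau\}$ is a disjoint union of at most $4D$ such intervals, and $\sum_{t>\tau}a_t=1$. Hence the error is at least $\sigma^2/(4D(D+1))$.

We next define a *probe of depth $D$* with center $\theta$ and displacement $z$, where $\|z\|\le1$. Draw a new symmetric sign $\zeta=\pm1$.

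- If $D\ge1$, draw a new $\tau$ as above. Measure at $\theta-\zeta z$ for $t\le\tau$ and at $\theta+\zeta z$ for $t>\tau$. Return $\zeta\widehat\delta_{\rm mean}$ if $q=2$, and $\zeta\widehat\delta_{\max}$ if $q>2$.
- If $D=0$, measure once at $\theta$ and then once at $\theta+\zeta z$, as in [1, 4]. Return $2\zeta$ times the second observation minus $2\zeta$ times the first.

Denote the result by $\Pi_D(\theta,z)$.

**Lemma 2.** *Let $(f,v)$ be admissible, and let a probe with $5^D\le d$ begin at a deterministic instant. Let $\mathcal G$ be the σ-algebra generated by $\omega$ and the random numbers drawn before the probe, and let $\theta,z$ be $\mathcal G$-measurable. Then*
$$\Pi_D(\theta,z)=f(\theta+z)-f(\theta-z)+e,\qquad \mathrm E\{e\mid\mathcal G\}=0,\qquad \mathrm Ee^2\le C(D+1)^{-k}.$$

The main algorithm combines these probes with spherical perturbations and differences at several radii, as in [7, 12]. Let $K_1,\dots,K_\ell$ solve the Vandermonde system
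$$\sum_{j=1}^\ell K_j(j/\ell)^m=\mathbf 1\{m=1\},\qquad m=1,\dots,\ell.$$
The algorithm starts at $\theta=0$ and runs in stages $i=0,1,\dots$. Stage $i$ has a prescribed depth $D_i$ with $5^{D_i}\le d$, and parameters

$$\beta_i=2^{-i},\qquad m_i=\Big\lceil C_0\Big(r+\frac{r^2}{\beta_i^{2\ell+2}(D_i+1)^k}\Big)\Big\rceil,\qquad \alpha_i=\frac{2\ell+1}{\mu m_i}, \tag{5}$$

where $C_0\ge1$ is a sufficiently large constant. The stage consists of $m_i$ iterations. Each iteration draws $u$ uniformly from the unit sphere, makes $\ell$ successive probes, and sets

$$g=\frac{r}{2\beta_i}\,u\sum_{j=1}^\ell K_j\,\Pi_{D_i}\Big(\theta,\frac{j\beta_i}{\ell}u\Big),\qquad \theta:=\mathcal P(\theta-\alpha_ig). \tag{6}$$

Here $\mathcal P$ is the projection onto the unit ball. The estimate $\widehat\theta_n$ is the last iterate computed by the instant $n$.

## 4. LOWER AND UPPER BOUNDS FOR THE MOTION

**Theorem 1.** *There are constants $c,\varepsilon_0>0$ such that the following holds for all $r$ and $d$, all $\varepsilon\le\varepsilon_0$, and all $n\ge n_0$. For every $\varepsilon$-accurate algorithm there is an admissible pair, with $f$ strongly convex, for which*
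$$\mathrm E\min\{S_n,\ \varepsilon^{-1/\ell}V_n\}\ge\frac{c\,n_0}{L^k}-1.$$

**Theorem 2.** *There are constants $C,C_1$ such that the following holds for all $r$ and $d$, all $\varepsilon\le1/2$, and all $n\ge C_1n_0$. With a suitable common depth and number of stages, algorithm (5), (6) is $\varepsilon$-accurate, and for every admissible pair*
$$S_n\le C\Big(\frac{n_0}{L^k}+r\ln\frac1\varepsilon\Big),\qquad \mathrm EV_n\le C\Big(\frac{\varepsilon^{1/\ell}n_0}{L^k}+r\Big).$$

**Corollary.** *If $\varepsilon$ is below a sufficiently small constant, $n\ge C_1n_0$, and $L^k\le r\varepsilon^{-2-1/\ell}$, then*

$$S^*\asymp\frac{r^2\varepsilon^{-2-2/\ell}}{L^{3-2/q}},\qquad V^*\asymp\frac{r^2\varepsilon^{-2-1/\ell}}{L^{3-2/q}}, \tag{7}$$

*and one algorithm attains both orders.*

Indeed, the condition on $L$ means that $n_0L^{-k}\ge r\varepsilon^{-1/\ell}$, so the additive terms in both theorems are absorbed. It excludes only the case in which both $d$ and $n/n_0$ are exponentially large in a power of $1/\varepsilon$.

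For a bounded delay, $L$ is bounded. An accurate algorithm must then make on the order of $n_0$ moves, however many measurements it takes. Thus, against the real-time disturbances allowed in [1], resting between perturbations saves at most a constant factor. The same is true for every delay if the number of measurements must have the optimal order $n_0$.

For a slow opponent, extra measurements do replace moves, and the tails of the disturbance determine how many. The exponent is 2 under a mean-square bound and 3 under a uniform bound. It takes every intermediate value as $q$ varies. The number of measurements does not distinguish these classes.

Independent centered errors of bounded variance behave quite differently. For them, replace each probe of stage $i$ by the difference of two averages of $\lceil r\beta_i^{-2\ell-2}\rceil$ measurements. The factor $(D_i+1)^{-k}$ in Lemma 2 and in (5) is then replaced by $\beta_i^{2\ell+2}/r$, so $m_i=O(r)$. The same proof gives accuracy $\varepsilon$ with $O(n_0)$ measurements, $O(r\ln(1/\varepsilon))$ moves, and expected length $O(r)$. The polynomial growth in (7) is therefore the price of arbitrary disturbances.

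## 5. CONVERGENCE ALONG A PATH OF FINITE LENGTH

Now fix the dimension and let the algorithm run forever. Let $\{\varepsilon_n\}$ be a positive nonincreasing sequence tending to zero. We call it *attainable on a finite path* if some algorithm satisfies
$$\sup\mathrm EV_\infty<\infty,\qquad \sup\mathrm E\|\widehat\theta_n-\theta^*\|^2=O(\varepsilon_n^2),$$
where the suprema are over admissible pairs.

**Theorem 3.** *If $d<\infty$, no such sequence is attainable on a finite path. If $d=\infty$, it is attainable if and only if*

$$\sum_{n\ge2}\frac{1}{\varepsilon_n^{2+1/\ell}\;n\,(\ln n)^{k+1}}<\infty. \tag{8}$$

*In that case it is attained by algorithm (5), (6) with suitable depths, and $\widehat\theta_n\to\theta^*$ with probability 1.*

In particular, the minimum can be found under any bounded deterministic disturbance while the measurement point travels only a finite total distance. For $\ell=1$ and bounded disturbances with $d=\infty$, the rate $(\ln\ln n)^\gamma/\ln n$ is attainable exactly when $\gamma>1/3$. Under a mean-square bound, the same statement holds for the rate $(\ln\ln n)^\gamma/(\ln n)^{2/3}$.

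## 6. CONCLUSIONS

Randomization removes arbitrary disturbances without increasing the order of the number of measurements, but it requires motion. Formula (7) gives the least amount of that motion, and criterion (8) describes what can be achieved when the total motion is finite. The constants in our proofs are large, so the results concern orders of growth. Finding the best constants, and extending the upper bounds to the general observation scheme of [1], are left open.

## APPENDIX

**Proof of Lemma 1.** The first assertion follows from (4).

For the bounds, let $\tau$ be uniform on all of $I_0$, so that its digits are independent and uniform. Put $G=\{U\ge D/5\}$. Since $\mathrm EU=2D/5$ and $U\le D$, we have $\mathrm P(G)\ge1/4$. It therefore suffices to bound $\mathrm E(\widehat\delta-\delta)^2\mathbf 1_G$ under this law.

Define $\xi_j$ by (4) at all levels, and put $M_j=M(v,I_j)$. The variable $\Delta_j$ is centered and independent of the preceding digits, which determine $\xi_j$.

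*Means.* The sequence $M_j$ is a martingale with $M_D=v_\tau$. By the Cauchy–Schwarz inequality,
$$\xi_j^2\le6\sum_{i=0}^4\big(M(v,I_{j,i})-M_{j-1}\big)^2=30\,\mathrm E\{(M_j-M_{j-1})^2\mid\tau_1,\dots,\tau_{j-1}\}.$$
Orthogonality of martingale differences gives
$$\mathrm E\Big(\sum_j\Delta_j\xi_j\Big)^2=\frac25\sum_j\mathrm E\xi_j^2\le12\,\mathrm Ev_\tau^2.$$
On $G$ the error is $U^{-1}\sum_j\Delta_j\xi_j$ with $U\ge D/5$. This proves the first bound.

*Maxima.* Let $R=\max v_t-\min v_t$. We may assume that $R>0$. The sequence $M_j$ is now nonincreasing, and its total decrease is at most $R$. For $\lambda>0$ put
$$N(\lambda)=\#\{j:\ |\xi_j|>\lambda\}.$$
Since
$$|\xi_j|\le2\Big(M_{j-1}-\min_iM(v,I_{j,i})\Big)\le2R,$$
at each level with $|\xi_j|>\lambda$ the event $M_{j-1}-M_j>\lambda/2$ has conditional probability at least $1/5$. Let $B$ be the number of these levels at which the event occurs. Then $B\le2R/\lambda$.

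Each such level contributes to $(10/9)^{N(\lambda)}2^{-B}$ a factor whose conditional mean is at most $(10/9)(1-1/10)=1$. Hence $\mathrm E(10/9)^{N(\lambda)}\le4^{R/\lambda}$. For $\lambda\ge\lambda_0=1000R/D$, Markov's inequality yields

$$\mathrm P\{N(\lambda)>D/20\}\le4^{D/1000}(9/10)^{D/20}\le e^{-D/300}. \tag{9}$$

Put $N_\pm(\lambda)=\#\{j:\ \pm\Delta_j\xi_j>\lambda\}$. The difference
$$X(\lambda)=N_+(\lambda)-N_-(\lambda)=\sum_j\Delta_j\operatorname{sgn}(\xi_j)\mathbf 1\{|\xi_j|>\lambda\}$$
is a sum of martingale differences bounded by one. Thus $\mathrm EX(\lambda)^2\le D$ and $|X(\lambda)|\le D$.

Let $\nu=\lfloor U/4\rfloor$ and $\phi(x)=\min\{(x-\nu)_+,\,U-2\nu\}$. Among the errors $\Delta_j\xi_j$ that remain after trimming, exactly $\phi(N_+(\lambda))$ exceed $\lambda$, and exactly $\phi(N_-(\lambda))$ lie below $-\lambda$. Their sum is therefore
$$\int_0^{2R}\big[\phi(N_+(\lambda))-\phi(N_-(\lambda))\big]\,d\lambda.$$
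The integrand is at most $|X(\lambda)|$ in absolute value, and it vanishes unless $N(\lambda)\ge\nu+1$. On $G$ we have $\nu+1>D/20$ and $U-2\nu\ge D/10$. It follows that
$$|\widehat\delta_{\max}-\delta|\,\mathbf 1_G\le\frac{10}D\int_0^{2R}|X(\lambda)|\,\mathbf 1\{N(\lambda)>D/20\}\,d\lambda.$$
Apply Minkowski's inequality, using $\mathrm EX^2\le D$ for $\lambda<\lambda_0$ and (9) for $\lambda\ge\lambda_0$. The $L^2$ norm of the right side is at most
$$\frac{10}D\Big(\lambda_0\sqrt D+2RDe^{-D/600}\Big)\le CRD^{-3/2}.$$
Since $R\le2\max|v_t|$, the second bound follows. ∎

**Proof of Lemma 2.** Let $D\ge1$. By SA.3 and the inequality $5^D\le d$, all disturbances during the probe are $\mathcal G$-measurable. The observations have the form (3) with $\delta=\zeta(f(\theta+z)-f(\theta-z))$, so $e=\zeta(\widehat\delta-\delta)$. By Lemma 1 the second factor does not depend on $\zeta$. Hence $\mathrm E\{e\mid\mathcal G\}=0$.

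For $q=2$ and $q=\infty$, the bound on $\mathrm Ee^2$ follows from Lemma 1 applied conditionally on $\mathcal G$. For the other $q$, Jensen's inequality gives
$$\mathrm E\max_t|v_t/\sigma|^q\le\ln\sum_t\mathrm E\exp|v_t/\sigma|^q\le1+D\ln5.$$
Thus $\mathrm E\max_tv_t^2\le CD^{2/q}$, and Lemma 1 applies again.

For $D=0$, the first measurement point is $\mathcal G$-measurable, and therefore so are both disturbances $v',v''$. In this case
$$e=\zeta\big[f(\theta+z)+f(\theta-z)-2f(\theta)+2(v''-v')\big].$$
The bracket is $\mathcal G$-measurable, and its $L^2$ norm is at most $A+4\sigma$. ∎

**Lemma 3.** *For every admissible pair, all iterates of stage $i$ of algorithm (5), (6) satisfy $\mathrm E\|\theta-\theta^*\|^2\le C\beta_i^{2\ell}$. The stage uses at most $2\ell5^{D_i}m_i$ measurements and $2\ell m_i$ moves. Through the end of stage $i$, the paths of the iterates and of the measurement points have expected length at most $C\sum_{j\le i}m_j\beta_j$.*

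**Proof.** Fix an iteration and omit the index $i$. For $\|u\|\le1$ define
$$\varphi(u)=\frac1{2\beta}\sum_jK_j\big[f(\theta+j\beta u/\ell)-f(\theta-j\beta u/\ell)\big].$$
Differentiate in $u$ and expand $\nabla f$ about $\theta$ to order $\ell-1$. Condition SA.2 and the equations for $K_j$ give
$$\|\nabla\varphi(u)-\nabla f(\theta)\|\le C\beta^\ell,\qquad\|u\|\le1.$$

By Lemma 2, the conditional mean of $g$, given the past before $u$ is drawn, is $r\mathrm E_u\varphi(u)u$. By the divergence theorem this is the average of $\nabla\varphi$ over the unit ball. It therefore differs from $\nabla f(\theta)$ by at most $C\beta^\ell$.

The function $\varphi$ is odd. For $r\ge2$, the Poincaré inequality on the sphere, $\operatorname{Var}\varphi\le(r-1)^{-1}\mathrm E\|\nabla\varphi\|^2$, gives
$$\mathrm E_u\varphi^2\le\frac2r\sup_{\|u\|\le1}\|\nabla\varphi(u)\|^2.$$
For $r=1$ the same bound follows from $\varphi(0)=0$. Put $\rho=\mathrm E\|\theta-\theta^*\|^2$. Using $\|\nabla f(\theta)\|\le A\|\theta-\theta^*\|$, Lemma 2, and (5), we obtain

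$$\mathrm E\|g\|^2\le C\Big(r\rho+r\beta^{2\ell}+\frac{r^2}{\beta^2(D+1)^k}\Big)\le C(r\rho+m\beta^{2\ell}), \tag{10}$$

with $C$ independent of $C_0$.

By SA.1 and nonexpansiveness of the projection, the next iterate satisfies
$$\rho'\le(1-2\mu\alpha)\rho+C\alpha\beta^\ell\sqrt\rho+C\alpha^2(r\rho+m\beta^{2\ell}).$$
Here $\alpha m$ is a constant and $\alpha r\le(2\ell+1)/(\mu C_0)$. Choose $C_0$ so large that $C\alpha r\le\mu/2$ and $\mu\alpha\le1$. Bounding the term with $\sqrt\rho$ by $\mu\alpha\rho/2+C\alpha\beta^{2\ell}$, we get
$$\rho'\le(1-\mu\alpha)\rho+C\alpha\beta^{2\ell}.$$
If $\rho_i$ is the error at the start of stage $i$, then $\rho_0\le1$ and
$$\rho_{i+1}\le e^{-2\ell-1}\rho_i+C\beta_i^{2\ell}.$$
Since $e^{-2\ell-1}\le4^{-\ell}/2$, induction gives $\rho_i\le C\beta_i^{2\ell}$. Within the stage, $\rho\le\rho_i+C\beta_i^{2\ell}$. This proves the first assertion.

The counts of measurements and moves follow from the definition of a probe. By (10), the expected displacement of the iterate in one iteration is at most
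$$\alpha\,\mathrm E\|g\|\le C\alpha\sqrt m\,\beta^\ell\le C\beta.$$
By the triangle inequality, the measurement path is no longer than the path of the iterates with an excursion to each probe point and back. These excursions add at most $4\ell\beta$ per iteration. ∎

For the lower bounds we use a simple form of the estimates of total variation through the Hellinger process [13]. Write $\operatorname{TV}(P,P')=\sup_B(P(B)-P'(B))$.

**Lemma 4.** *Let $P,P'$ be two joint laws of the experimenter's random numbers and $y_1,\dots,y_n$. Suppose that the random numbers have the same law under both, and that $y_t$ has conditional densities $p_t,p'_t$ given these numbers and the earlier observations. Put $h_t=1-\int\sqrt{p_tp'_t}$. Then*
$$\operatorname{TV}(P,P')\le0.1+200\,\mathrm E_P\sum_th_t.$$

**Proof.** Define a third law $P''$ by taking $p''_t=p'_t$ when $h_1+\dots+h_t\le1/200$, and $p''_t=p_t$ otherwise. The quantities $h''_t=1-\int\sqrt{p_tp''_t}$ sum to at most $1/200$ on every trajectory.

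The affinity $\int\sqrt{dP\,dP''}$ equals the expectation of $\prod_t(1-h''_t)$ under the law with conditional densities $\sqrt{p_tp''_t}/(1-h''_t)$. It is therefore at least $199/200$, and
$$\operatorname{TV}(P,P'')\le\sqrt{1-(199/200)^2}\le0.1.$$
The laws $P'$ and $P''$ agree on subsets of $B_0=\{\sum_th_t\le1/200\}$. For every event $B$,
$$P'(B)\ge P''(B\cap B_0)\ge P(B)-P(B_0^c)-0.1.$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 1.**

*Step 1: the functions.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. For a small constant $\kappa\le1/4$ put
$$\varepsilon_0=\kappa/4,\qquad\beta=(4\varepsilon/\kappa)^{1/\ell}\le1,\qquad a=(\mu+A)/2.$$
For $\|\vartheta\|\le4\varepsilon=\kappa\beta^\ell$ define
$$\Phi(x)=x\,\chi(\|x\|^2/\beta^2),\qquad f_\vartheta(x)=\frac a2\|x\|^2-a\langle\vartheta,\Phi(x)\rangle.$$
We have $\|\Phi\|\le\beta$. For $j\le\ell+1$, the $j$th derivative of $\Phi$ has norm at most $C\beta^{1-j}$. The constant is independent of $r$, because on the unit ball the first two derivatives of $\|x\|^2$ have norm at most 2 and the others vanish.

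The Hessian of $f_\vartheta$ thus differs from $aI$ by at most $C\kappa$. For $\ell\ge2$, the derivative of order $\ell+1$ has norm at most $C\kappa$. Also $\nabla f_\vartheta(\vartheta)=0$, since $\|\vartheta\|\le\beta/4$. For small $\kappa$, therefore, $f_\vartheta$ is strongly convex and satisfies SA.1 and SA.2 with $\theta^*=\vartheta$. We also require $a\kappa\le\sigma/2$. Finally,

$$\|\Phi(x)-\Phi(x')\|^2\le C\beta^2\min\{1,\|x-x'\|/\beta\}. \tag{11}$$

*Step 2: the disturbances.* Cut time into consecutive blocks. A block of depth $D\ge0$ has $2^D$ instants. For such a block put
$$H=D+1,\qquad s=\frac\sigma4H^{1/q-1}.$$
Take variables $\eta_t$, independent within and between blocks, with density $p(x)=s^{-1}\cos^2(\pi x/(2s))$ on $[-s,s]$.

Let $t_0$ be the first instant of the block. For any other instant $t$ of the block, let $t'=t-2^j$, where $2^j$ is the largest power of two dividing $t-t_0$. Set
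$$W_{t_0}=\eta_{t_0},\qquad W_t=W_{t'}+\eta_t.$$
In an *ordinary* block put $v_t=W_t$. In a *compensated* block, which requires $t_0>d$, put
$$v_t=W_t+a\langle\vartheta,\Phi(x_{t_0-d})\rangle.$$
Both choices satisfy SA.3, and the added term is at most $\sigma/2$ in absolute value.

Each $W_t$ is a sum of at most $H$ independent centered variables bounded by $s$. Hence $|W_t|\le\sigma H^{1/q}/4$ and $\mathrm EW_t^2\le Hs^2$. This gives SA.4 for $q=\infty$ and $q=2$. For the other $q$,
$$|2W_t/\sigma|^q\le2^{-q}H^{1-2/q}(4W_t/\sigma)^2\le\frac{W_t^2}{4Hs^2}.$$
By Hoeffding's lemma, $W_t$ is sub-Gaussian with variance parameter $Hs^2$, so $\mathrm E\exp(W_t^2/(4Hs^2))\le\sqrt2$. Convexity then gives $\mathrm E\exp|v_t/\sigma|^q\le(\sqrt2+e)/2\le e$. Thus SA.4 holds in all cases.

*Step 3: the information in the observations.* Let $P_\vartheta$ be the resulting law of the experiment. For $t\ne t_0$ put $\psi_t=\Phi(x_t)-\Phi(x_{t'})$. Put $\psi_{t_0}=\Phi(x_{t_0})$ in an ordinary block, and $\psi_{t_0}=\Phi(x_{t_0})-\Phi(x_{t_0-d})$ in a compensated block. With $\widetilde y_t=y_t-a\|x_t\|^2/2$, we have
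$$\widetilde y_{t_0}=\eta_{t_0}-a\langle\vartheta,\psi_{t_0}\rangle,\qquad \widetilde y_t=\widetilde y_{t'}+\eta_t-a\langle\vartheta,\psi_t\rangle.$$
The conditional densities of $y_t$ under $P_\vartheta$ and $P_{\vartheta'}$ are therefore translates of $p$ at distance $a|\langle\vartheta-\vartheta',\psi_t\rangle|$.

The derivative of $\sqrt p$ has squared $L^2$ norm $\pi^2/(4s^2)$. Since $h_t=\frac12\int(\sqrt{p_t}-\sqrt{p_t'})^2$, this gives
$$h_t\le\frac{\pi^2a^2}{8s^2}\langle\vartheta-\vartheta',\psi_t\rangle^2.$$
Now $s^{-2}=16\sigma^{-2}H^{k-1}$, so Lemma 4 yields

$$\operatorname{TV}(P_\vartheta,P_{\vartheta'})\le0.1+C\,\mathrm E_\vartheta\sum_{t\le n}H(t)^{k-1}\langle\vartheta-\vartheta',\psi_t\rangle^2, \tag{12}$$

where $H(t)$ is the value of $H$ for the block containing $t$.

From now on, give all blocks the same depth $D$, cutting the last block at $n$. Compensation will be used only when $2^D\ge d$. Let $J$ be the number of ordinary blocks, and put
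$$T=\sum_{t=2}^n\min\{1,\|x_t-x_{t-1}\|/\beta\}\le\min\{S_n,\ \varepsilon^{-1/\ell}V_n\}.$$
The intervals $(t',t]$ have $D$ possible lengths, and intervals of the same length are disjoint. The intervals $(t_0-d,t_0]$ of the compensated blocks are also disjoint. Every instant thus lies in at most $H$ of all these intervals. The minimum in (11) is a metric, so the triangle inequality gives

$$\sum_t\|\psi_t\|^2\le C\beta^2(HT+J). \tag{13}$$

*Step 4: Assouad's argument.* Let $\vartheta$ be uniform on $\{\pm4\varepsilon/\sqrt r\}^r$, and let $\vartheta^i$ be obtained by changing the sign of its $i$th coordinate. A wrong sign in one coordinate of $\widehat\theta_n$ costs at least $16\varepsilon^2/r$. Accuracy therefore implies
$$\varepsilon^2\ge\frac{8\varepsilon^2}r\sum_{i=1}^r\big(1-\mathrm E\operatorname{TV}(P_\vartheta,P_{\vartheta^i})\big).$$
The average of these total variation distances is thus at least $7/8$. On the other hand,
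$$\frac1r\sum_i\langle\vartheta-\vartheta^i,\psi_t\rangle^2=\frac{64\varepsilon^2}{r^2}\|\psi_t\|^2.$$
Average (12), and use (13) and the inequality $\varepsilon^2\beta^2/r^2\le C/n_0$. We obtain

$$H^{k-1}(H\,\mathrm ET+J)\ge c_1n_0, \tag{14}$$

where $c_1$ does not depend on $D$.

*Step 5: the choice of blocks.* If $d\le n/n_0$, take $D=\lceil\log_2d\rceil$ and compensate every block except the first. Then $J=1$.

If $d>n/n_0$, use only ordinary blocks and take $D=2\lceil\log_2(n/n_0)\rceil+D_*$. Choose the constant integer $D_*$ so that $(j+1)^22^{-j/2}\le c_1/2$ for all $j\ge D_*$. Then
$$J\le1+n2^{-D}\le1+n_02^{-D/2},\qquad H^{k-1}(J-1)\le c_1n_0/2.$$

In both cases $H\le CL$, and (14) gives $H^k(\mathrm ET+1)\ge c_1n_0/2$. This holds on average over $\vartheta$, and hence for at least one $\vartheta$. Theorem 1 is proved. ∎

**Proof of Theorem 2.** Give all stages the same depth $D$. Stop after the first stage $I$ for which the error bound of Lemma 3 is at most $\varepsilon^2$. Then $\beta_I\asymp\varepsilon^{1/\ell}$, and summation of (5) gives
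$$\sum_{i\le I}m_i\le C\Big(r\ln\frac1\varepsilon+\frac{n_0}{(D+1)^k}\Big),\qquad \sum_{i\le I}m_i\beta_i\le C\Big(r+\frac{\varepsilon^{1/\ell}n_0}{(D+1)^k}\Big).$$
Since $r\ln(1/\varepsilon)\le n_0$, at most $C_15^Dn_0$ measurements are used, for some constant $C_1\ge1$.

Choose the largest $D\ge0$ with $5^D\le\min\{d,\ n/(C_1n_0)\}$. Then $D+1\ge cL$. Make any remaining measurements without moving. Both bounds now follow from Lemma 3. ∎

**Proof of Theorem 3.** In this proof, constants may also depend on $r$ and on the sequence $\{\varepsilon_n\}$.

Let $d<\infty$. An algorithm whose worst-case error tends to zero is $\varepsilon$-accurate for every $\varepsilon$ once $n$ is large. Theorem 1 gives
$$\sup\mathrm EV_\infty\ge c\,\varepsilon^{-2-1/\ell}(1+\ln d)^{-k}-1$$
for all small $\varepsilon$. The supremum is therefore infinite. From now on let $d=\infty$.

*Necessity.* After multiplying $\varepsilon_n$ by a constant, we may assume that the algorithm is $\varepsilon_n$-accurate for all large $n$. Use one infinite disturbance made of ordinary blocks $j=0,1,\dots$, where block $j$ has depth $2^j$. Let $\overline V_j$ be the expected path length inside block $j$ when $f=f_0=a\|x\|^2/2$. This pair is admissible, so $\sum_j\overline V_j<\infty$.

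Put $N_i=2^{2^i}$. The first $N_i$ instants lie in blocks $0,\dots,i$. For large $i$, use the functions of Step 1 with $\varepsilon=\varepsilon_{N_i}$, and take $\|\vartheta\|=4\varepsilon$. Neither $f_0$ nor the disturbance depends on $i$.

By Chebyshev's inequality, the event $\|\widehat\theta_{N_i}\|<2\varepsilon$ has probability at least $3/4$ under $P_0$ and at most $1/4$ under $P_\vartheta$. Apply (12) with the expectation under $P_0$, and apply the argument for (13) within each block. We obtain
$$c\,\varepsilon^{-2}\le\sum_{j\le i}2^{j(k-1)}\big(2^j\beta\,\overline V_j+\beta^2\big).$$
Divide by $2^{ik}\beta$. Since $\beta\asymp\varepsilon^{1/\ell}$ and $\beta\le1$, this gives
$$2^{-ik}\varepsilon_{N_i}^{-2-1/\ell}\le C\sum_{j\le i}2^{-(i-j)k}\,\overline V_j+C2^{-i}.$$
The right side is summable in $i$. By monotonicity of $\varepsilon_n$, the part of the series (8) with $N_{i-1}<n\le N_i$ is at most a constant times the left side. Hence (8) holds.

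*Sufficiency.* Assume (8). Let $t_i$ be the first $n\ge2$ with $\varepsilon_n\le2^{-i\ell}$, and take $D_i=\lfloor\frac12\log_5t_i\rfloor$. We have
$$(\ln t_i)^{-k}\le k\sum_{n\ge t_i}\frac1{n(\ln n)^{k+1}}.$$
Changing the order of summation gives

$$\sum_i\frac{2^{i(2\ell+1)}}{(\ln t_i)^k}\le k\sum_{n\ge2}\frac1{n(\ln n)^{k+1}}\sum_{i:\ 2^{i\ell}\le1/\varepsilon_n}2^{i(2\ell+1)}<\infty, \tag{15}$$

because the inner sum is at most $C\varepsilon_n^{-2-1/\ell}$. Since $D_i+1\ge c\ln t_i$, formulas (5) and (15) imply $\sum_im_i\beta_i<\infty$. By Lemma 3, $\sup\mathrm EV_\infty<\infty$.

In particular $m_i\le C2^i$, so stages $0,\dots,i$ take at most $C2^i\sqrt{t_i}$ measurements. Relation (15) and the inequality $k\le2\ell+1$ also give $\ln t_i\ge c2^i$. For large $i$, stage $i$ therefore ends by the instant $t_i$. If $t_i\le n<t_{i+1}$, then $\varepsilon_n>2^{-(i+1)\ell}$, and Lemma 3 yields
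$$\mathrm E\|\widehat\theta_n-\theta^*\|^2\le C2^{-2i\ell}\le C\varepsilon_n^2.$$

Finally, the path of the iterates has finite expected length, so they converge with probability 1. By mean-square convergence, their limit is $\theta^*$. ∎
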